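# A PRODUCT LAW FOR THE COMPLEXITY OF SPLIT EQUILIBRIUM PROBLEMS AND VISCOSITY SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the dimension-free number of subgradient evaluations needed to solve a consistent split equilibrium problem with monotone bifunctions on bounded sets. Let $\varepsilon$ be the tolerance for the equilibrium gaps, and let $\delta\ge\varepsilon$ be a small tolerance for the linear coupling. The optimal number has order $(\varepsilon\delta)^{-2}$ for bounded subgradients and $(\varepsilon\delta)^{-1}$ for Lipschitz ones. For $\delta=\varepsilon$, this is the square of the cost of one equilibrium problem. The lower bounds hold for randomized algorithms, even if the second problem is a single known linear equation. They are attained by a self-adaptive viscosity algorithm that uses neither resolvents nor the operator norm. We also find the optimal cost of viscosity selection, in the gap sense, for every contraction coefficient, and the optimal order $\varepsilon^{-3/2}$ for a common solution of two inverse strongly monotone variational inequalities. It follows that known rates for equilibrium selection are optimal, and that split monotone problems are polynomially harder than split convex-concave saddle problems.

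**Keywords.** Gap function; Lower bound; Oracle complexity; Split equilibrium problem; Viscosity method.

## 1. Introduction

In what follows, $H,H_1,H_2,\dots$ denote real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is linear and bounded.

Given $F:C\times C\to\mathbb R$, the *Equilibrium Problem* (EP) of Blum and Oettli [1] asks for $x^*\in C$ with $F(x^*,y)\ge0$ for all $y\in C$. We write $EP(F,C)$ for its solution set. The choice $F(x,y)=\langle Gx,y-x\rangle$ gives a variational inequality. The *Split Equilibrium Problem* (SEP), see [2, 3], asks for
$$x^*\in EP(F_1,C)\quad\text{with}\quad Ax^*\in EP(F_2,Q).\tag{1.1}$$

Taiwo and Mewomo [4] joined to (1.1) an inclusion $0\in Bx+Dx$ and a fixed point problem $x=Sx$. With inertial points $w_n,u_n$ and a relaxation $S_n$ of $S$, their first method reads
$$\begin{cases}z_n=\alpha_nw_n+(1-\alpha_n)T^{F_1}_{r_n}\big(I-\gamma_nA^*(I-T^{F_2}_{r_n})A\big)w_n,\\ y_n=\beta_nu_n+(1-\beta_n)(I+s_nD)^{-1}(I-s_nB)u_n,\\ x_{n+1}=S_n(\lambda_nf(x_n)+\sigma_nz_n+\mu_ny_n).\end{cases}\tag{1.2}$$
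Here $f$ is a contraction with coefficient $\nu<1/\sqrt2$. Their theorem gives strong convergence to the *viscosity solution* [5], that is, the point $x^*$ of the common solution set $\Omega$ such that
$$\langle x^*-f(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{1.3}$$

The inertial terms and the self-adaptive step $\gamma_n$ are meant to save work. However, the work is not estimated, and each resolvent $T_r^{F_i}$ is itself an equilibrium problem. This leaves a basic question: how much more does it cost to solve monotone problems together than to solve them separately?

The usual measure of accuracy for a monotone EP is
$$\operatorname{gap}_F(z)=\sup_{y\in C}F(y,z).$$
For one problem, reaching gap $\varepsilon$ takes of order $\varepsilon^{-2}$ evaluations of bounded subgradients, or $\varepsilon^{-1}$ evaluations of Lipschitz ones [6, 7, 8]. Two convex functions with a common minimizer can be handled by minimizing their sum. For general monotone bifunctions, a small gap for the sum need not give small individual gaps.

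The closest quantitative results concern minimization over the solutions of a monotone variational inequality. After $N$ steps of iterative regularization, Kaushik and Yousefian [9] bound both the gap and the suboptimality by $O(N^{-1/4})$. Samadi and Yousefian [10] obtain $O(N^{-1/2})$ for Lipschitz operators, and faster rates for strongly convex objectives. These two rates are the square roots of the rates for one problem. When the lower level is a minimization problem, this loss can be avoided up to logarithms [11]. The lower bounds known to us for monotone operators, such as [6, 8, 12, 13], concern one operator or one sum. They do not decide whether the loss is necessary.

We prove that it is. Table 1 gives the optimal orders under the normalizations of Section 2, in unrestricted dimension and for small $\varepsilon\le\delta$. The tolerance $\delta$ applies to the linear coupling and to a gap form of (1.3).

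**Table 1.** Optimal number of evaluations.

| Task | Bounded | Lipschitz |
|---|---|---|
| One EP (known) | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| One EP with selection, $0\le\nu\le1$ | $\varepsilon^{-2}\delta^{-1}(1-\nu+\delta)^{-1}$ | $\varepsilon^{-1}(1-\nu+\delta)^{-1}$ |
| SEP, with or without selection | $(\varepsilon\delta)^{-2}$ | $(\varepsilon\delta)^{-1}$ |

The main new ingredient is the operator (3.9). It attaches two variables to a hard strongly monotone problem and converts the distance from its solution into a large gap. The underlying hard problems are variants of those in [6, 12], and we hide their coordinates in the manner of [14, 15]. Our first algorithm combines extragradient steps [16, 7], accuracy certificates [17], subproblems on small balls [18], Polyak's switching rule [19], and the self-adaptive step of [20, 4]. Our second algorithm is an iteratively regularized extragradient method, close to those of [10].

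Section 2 fixes the model. Section 3 contains the algorithms, the lower bounds, their consequences, and an application. Section 4 shows by an example that the extra cost disappears for saddle problems. Section 5 concludes.

## 2. Preliminaries

We write $P_W$ for the metric projection onto a nonempty closed convex set $W$.

**Assumption 2.1.** For all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Then $\operatorname{gap}_F$ is nonnegative, convex, and lower semicontinuous. Hence
$$EP_\varepsilon(F,C)=\{z\in C:\operatorname{gap}_F(z)\le\varepsilon\}$$
is closed and convex. Minty's lemma [1] states that $EP_0(F,C)=EP(F,C)$.

**Assumption 2.2.** The set $C$ has diameter at most $1$. We can evaluate a mapping $G$ on $C$ such that $\langle Gx,y-x\rangle\le F(x,y)$ for all $x,y\in C$. This mapping has one of two types:

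- (B) $\|Gx\|\le1$ for all $x\in C$;
- (L) $\|Gx-Gy\|\le\|x-y\|$ for all $x,y\in C$.

Other values of these constants reduce to $1$ by scaling. By (A2),
$$F(y,z)\le-F(z,y)\le\langle Gz,z-y\rangle\quad\forall y,z\in C.\tag{2.1}$$

Let $(F_i,C_i,G_i)$, $1\le i\le m$, satisfy both assumptions in $H_i$. Let $A_i:H\to H_i$ be bounded and linear, and let $X\subset H$ be closed and convex with diameter at most $1$. We assume throughout that
$$\Omega:=\{x\in X:A_ix\in EP(F_i,C_i),\ 1\le i\le m\}\ne\emptyset.\tag{2.2}$$
Let $f:X\to X$ be $\nu$-Lipschitz with $0\le\nu\le1$, and put $\sigma=1-\nu$. Then
$$\langle z-f(z),z-y\rangle\ge\langle y-f(y),z-y\rangle+\sigma\|z-y\|^2\quad\forall y,z\in X.\tag{2.3}$$

Problem (1.1) is the case $m=2$, $X=C_1=C$, $C_2=Q$, $A_1=I$, $A_2=A$. Fixed point problems are covered as well. If $S$ is nonexpansive and has a fixed point $q\in C$, then $G=(I-S)/2$ has type (L), and $\langle Gx,x-q\rangle\ge\|Gx\|^2$. Its variational inequality therefore has solution set $C\cap\operatorname{Fix}(S)$. Applying this also to the forward-backward mapping in (1.2), we see that (2.2) contains the problem of [4] on bounded sets.

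**Definition 2.1.** A point $x\in X$ is:

- (i) an *$(\varepsilon,\delta)$-solution* if $\operatorname{dist}(A_ix,EP_\varepsilon(F_i,C_i))\le\delta$ for every $i$;
- (ii) *$\delta$-selected* if $\langle q-f(q),x-q\rangle\le\delta$ for every $q\in\Omega$.

Condition (ii) is the gap form of (1.3). It is not a bound on $\|x-x^*\|$.

**Definition 2.2.** An *algorithm* knows the sets, the $A_i$, and $f$. It learns about $F_i$ only by evaluating $G_i$ at points of $C_i$, and it returns a point of $X$. Its choices may be arbitrary measurable functions of earlier answers and of a random seed. The *complexity* of a task is the least $N$ such that, in every dimension, some algorithm with at most $N$ evaluations succeeds on each instance with probability at least $1/2$.

In particular, projections onto known sets are not counted.

**Lemma 2.1** (cf. [7]). *Let $z=P_W(w-g)$ and $w^+=P_W(w-g')$. Then, for all $y\in W$,*
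$$2\langle g',z-y\rangle\le\|w-y\|^2-\|w^+-y\|^2+\|g-g'\|^2-\|z-w\|^2.$$

*Proof.* Add the following inequalities. The first two are properties of $P_W$.
$$\begin{aligned}2\langle g',w^+-y\rangle&\le\|w-y\|^2-\|w^+-y\|^2-\|w^+-w\|^2,\\ 2\langle g,z-w^+\rangle&\le\|w-w^+\|^2-\|z-w^+\|^2-\|z-w\|^2,\\ 2\langle g'-g,z-w^+\rangle&\le\|g-g'\|^2+\|z-w^+\|^2.\qquad\square\end{aligned}$$

## 3. Main Results

### 3.1. Algorithms and their analysis

Fix $0<\varepsilon\le\delta\le1$. To each mapping $G$ we assign the step size
$$s=\varepsilon\delta/144\ \text{ for type (B)},\qquad s=1/2\ \text{ for type (L)}.$$
The following procedure takes the place of the resolvent.

**Procedure 3.1.** Local test of $(F,C,G)$ at a point $a$.

**Step 1.** Put $W=\{y\in C:\|y-a\|\le\delta\}$. If $W=\emptyset$, return $Z(a)=C$.

**Step 2.** Take $w_1\in W$ and $n=\lceil8\delta/(s\varepsilon)\rceil$. For $k=1,\dots,n$, compute
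$$z_k=P_W(w_k-sGw_k),\qquad w_{k+1}=P_W(w_k-sGz_k).$$

**Step 3.** Return $Z(a)=\{y\in C:\ell(y)\ge0\}$, where $\ell(y)=\frac1n\sum_{k=1}^n\langle Gz_k,z_k-y\rangle$.

**Lemma 3.1.** *The closed convex set $Z(a)$ contains $EP(F,C)$. If it contains a point $b$ with $\|a-b\|\le\delta/2$, then $\ell\le\varepsilon$ on $C$ and $\operatorname{dist}(a,EP_\varepsilon(F,C))\le\delta$.*

*Proof.* The first claim follows from (2.1). Now let $b$ be as stated, so that $W\neq\emptyset$. Apply Lemma 2.1 with $g=sGw_k$ and $g'=sGz_k$. Its last two terms add up to at most $4s^2$ for type (B), and to at most $0$ for type (L). Summing over $k$ gives, in both cases,
$$\ell(y')\le\frac{2\delta^2}{sn}+\frac{\varepsilon\delta}{72}\le\frac{\varepsilon\delta}{2}\quad\forall y'\in W.$$
For $y\in C$, the point $y'=b+\frac\delta2(y-b)$ lies in $W$. Since $\ell$ is affine and $\ell(b)\ge0$, we have $\frac\delta2\ell(y)\le\ell(y')$. Thus $\ell(y)\le\varepsilon$. By (A4) and (2.1), the mean $\bar z\in W$ of the $z_k$ satisfies $F(y,\bar z)\le\ell(y)\le\varepsilon$ for all $y\in C$. $\square$

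**Algorithm 3.1.** Self-adaptive switching viscosity algorithm.

**Initialization:** Take $x_1\in X$, $J=\emptyset$, and $n=1$.

**Step 1.** For each $i$, run Procedure 3.1 for $(F_i,C_i,G_i)$ at $A_ix_n$. With the resulting set $Z_i$, put $d_i=A_ix_n-P_{Z_i}(A_ix_n)$.

**Step 2.** If $\|d_i\|>\delta/2$ for some $i$, choose such an $i$ and compute
$$\gamma_n=\frac{\|d_i\|^2}{\|A_i^*d_i\|^2},\qquad x_{n+1}=P_X(x_n-\gamma_nA_i^*d_i),\qquad t_n=\gamma_n\|d_i\|^2.$$
Otherwise, add $n$ to $J$ and put
$$x_{n+1}=\delta f(x_n)+(1-\delta)x_n,\qquad t_n=\delta^2.$$

**Step 3.** If $t_1+\dots+t_n>1$, return $\bar x=|J|^{-1}\sum_{k\in J}x_k$. Otherwise, increase $n$ by one and return to Step 1.

**Theorem 3.1.** *In the setting of Section 2, let $0<\varepsilon\le\delta\le1$ and $\rho=\max\{1,\|A_1\|,\dots,\|A_m\|\}$. Algorithm 3.1 is well defined and returns an $(\varepsilon,\delta)$-solution $\bar x$ with*
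$$\langle q-f(q),\bar x-q\rangle+\sigma\|\bar x-q\|^2\le\delta\quad\forall q\in\Omega.\tag{3.1}$$
*It evaluates each $G_i$ of type (B) at most $O(\rho^2(\varepsilon\delta)^{-2})$ times, and each $G_i$ of type (L) at most $O(\rho^2(\varepsilon\delta)^{-1})$ times.*

*Proof.* Let $q\in\Omega$. If $n\notin J$, then $A_iq\in Z_i$ gives $\langle A_i^*d_i,x_n-q\rangle\ge\|d_i\|^2>0$. Hence $A_i^*d_i\ne0$, and
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-t_n.$$
If $n\in J$, then $\|x_n-f(x_n)\|\le1$ gives
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-t_n-2\delta\big(\langle x_n-f(x_n),x_n-q\rangle-\delta\big).$$
In both cases $t_n\ge\delta^2/(4\rho^2)$, so there are at most $5\rho^2/\delta^2$ iterations. Each uses at most $18\delta/(s\varepsilon)$ evaluations of $G_i$. This proves the counts.

Summing the two inequalities up to termination, we obtain
$$2\delta\sum_{n\in J}\big(\langle x_n-f(x_n),x_n-q\rangle-\delta\big)\le1-\sum_nt_n<0.$$
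Thus $J\ne\emptyset$, and (3.1) follows from (2.3) and convexity. By Lemma 3.1, each $x_n$ with $n\in J$ is an $(\varepsilon,\delta)$-solution. Such solutions form a convex set, which therefore contains $\bar x$. $\square$

For one EP and a contraction, selection is cheaper. Let $m=1$, $X=C$, $A_1=I$, and $\sigma>0$.

**Algorithm 3.2.** Viscosity extragradient algorithm.

**Initialization:** Put $k_0=\lceil16/\sigma\rceil$, $N=\lceil17/(s\sigma\varepsilon)\rceil$, and $\lambda_k=2/(\sigma(k+1))$. Take $w_{k_0}\in C$.

**Step 1.** For $k=k_0,\dots,N$, put $V_k=sG+\lambda_k(I-f)$ and compute
$$z_k=P_C(w_k-V_kw_k),\qquad w_{k+1}=P_C(w_k-V_kz_k).$$

**Step 2.** Return $\bar z=\Gamma^{-1}\sum_{k=k_0}^Nkz_k$, where $\Gamma=\sum_{k=k_0}^Nk$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, let $f:C\to C$ be a $\nu$-contraction, and let $0<\varepsilon\le\delta\le1$. Algorithm 3.2 returns a $\delta$-selected point of $EP_\varepsilon(F,C)$. It uses $O(1/(\sigma\varepsilon^2\delta))$ evaluations for type (B), and $O(1/(\sigma\varepsilon))$ for type (L).*

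*Proof.* Fix $y\in C$. Put $D_k=\|w_k-y\|^2\le1$ and $\psi(z)=\langle y-f(y),z-y\rangle$, so that $|\psi|\le1$ on $C$. We have $\lambda_k\le1/8$ and
$$\begin{aligned}\|V_kz_k-V_kw_k\|^2&\le2s^2\|Gz_k-Gw_k\|^2+8\lambda_k^2\|z_k-w_k\|^2,\\ 2\|z_k-y\|^2&\ge D_k-2\|z_k-w_k\|^2.\end{aligned}$$
Since $8\lambda_k^2+2\sigma\lambda_k\le1/2$, Lemma 2.1, (2.1), and (2.3) yield
$$2sF(y,z_k)+2\lambda_k\psi(z_k)\le\frac{k-1}{k+1}D_k-D_{k+1}+\eta,\tag{3.2}$$
where $\eta=8s^2$ for type (B) and $\eta=0$ for type (L). Also, $k_0/N\le s\varepsilon\le1/2$, so $\Gamma\ge3N^2/8$.

Multiply (3.2) by $k$ and sum. Since $\sum k(D_k-D_{k+1})\le N$ and $2\sum k\lambda_k\le4N/\sigma$, convexity gives
$$F(y,\bar z)\le\frac{5N}{2s\sigma\Gamma}+\frac{\eta}{2s}\le\frac{7}{s\sigma N}+\frac\varepsilon2\le\varepsilon.$$
If $y\in EP(F,C)$, then $F(y,z_k)\ge0$. Drop this term from (3.2), multiply by $k(k+1)$, and sum. The distances telescope, and
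$$\psi(\bar z)\le\frac{\sigma k_0^2}{4\Gamma}+\frac{\sigma(N+1)\eta}{4}\le\frac{\varepsilon^2}{6}+\frac\delta2\le\delta,$$
where we used $N+1\le36/(s\sigma\varepsilon)$. There are at most $2N$ evaluations. $\square$

### 3.2. Lower bounds

The hard instances have the form $F(x,y)=\langle Gx,y-x\rangle$, with $G$ continuous and monotone. They satisfy Assumption 2.1. Moreover, one evaluation of $G$ reveals the whole function $F(x,\cdot)$. The bounds therefore also apply to methods that use values or proximal mappings of these functions.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le\delta\le10^{-5}$, $\nu\in[0,1]$, and $\sigma=1-\nu$. Let $N\ge1$ be an integer with*
$$N\le\frac{c}{\varepsilon^2\delta(\sigma+\delta)}\ \text{ for type (B)},\qquad N\le\frac{c}{\varepsilon(\sigma+\delta)}\ \text{ for type (L)}.\tag{3.3}$$
*Then there exist a compact convex set $C$ of diameter at most $1$ in a Euclidean space, a unit vector $e_0$, a $\nu$-Lipschitz mapping $f:C\to C$, and a family of continuous monotone mappings $G$ of the given type, such that:*

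*(i) each $G$ has a zero $q\in C$ with $\langle e_0,q\rangle=0$;**(ii) for each algorithm with at most $N$ evaluations, there is a $G$ in the family for which, with probability at least $1-\delta$, the output $x\in C$ satisfies*
$$\operatorname{dist}(x,EP_\varepsilon(F,C))>\delta\quad\text{or}\quad\min\{\langle e_0,x\rangle,\ \langle q-f(q),x-q\rangle\}>\delta.$$

*Proof.* The argument has five steps.

**Step 1: Parameters and space.** Put
$$K=16N,\quad\kappa=\max\{8\sigma,4800\delta\},\quad r=\sqrt{300\delta/\kappa},\quad\beta=\frac{\varepsilon}{8\delta},\quad\mu=\beta\kappa^2r^2.$$
Then $\kappa\le8$, $r\le1/4$, $\kappa r\le1/4$, $\beta\le1/8$, and $\mu\le1/128$. Also, $\mu=37.5\,\varepsilon\kappa$ and $\kappa\le4800(\sigma+\delta)$. Hence, for a small absolute $c$, condition (3.3) implies
$$\mu r\sqrt K\le\tfrac12\ \text{ for type (B)},\qquad16K\mu\le1\ \text{ for type (L)}.\tag{3.4}$$

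Let $\mathbf p=(p_1,\dots,p_K)$ be the positive multiple of $(2K-j)_{j=1}^K$ with norm $r$. Since $p_1\le2p_K\le2r/\sqrt K$,
$$\sum_{j>N}p_j^2\ge r^2-\frac{4Nr^2}{K}=\frac34r^2.\tag{3.5}$$
For $2\le j\le K$ we have $p_j/p_{j-1}<1-1/(2K)$. So we can choose $\tau>0$ such that, for these $j$,
$$\tau\le\frac\delta2,\qquad\tau\sqrt K\le\frac r5,\qquad3\tau\le p_{j-1}-p_j,\qquad\frac{p_j}{p_{j-1}-\tau}\le1-\frac1{2K}.$$

Let $E_1,\dots,E_{K+1}$ be copies of $\mathbb R^d$, with $d$ to be fixed in Step 4. Put $U=E_1\times\dots\times E_K$ and
$$C=\{x=(v,u,w)\in\mathbb R\times U\times E_{K+1}:\ |v|,\|u\|,\|w\|\le\tfrac14\}.$$
Let $e_0=(1,0,0)$ and $f(x)=P_C(\nu x-e_0/4)$.

The family is indexed by unit vectors $e_j\in E_j$, $1\le j\le K+1$, which we regard as orthonormal vectors of the product space. Write
$$\xi_j=\langle x,e_j\rangle,\qquad\xi=(\xi_1,\dots,\xi_K),\qquad p=\sum_{j\le K}p_je_j,\qquad q=(0,p,0).$$

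**Step 2: A strongly monotone core.** We construct a continuous $\mu$-strongly monotone mapping $M$ on $U$ with $M(p)=0$. It is a fixed positive multiple of $I-T$, where $T(u)=\sum_{j\le K}T_j(\xi)e_j$ and
$$T_j(\xi)=0\quad\text{whenever } j\ge2\text{ and }|\xi_{j-1}|,|\xi_j|\le\tau.\tag{3.6}$$

*Type (B).* Let $\pi=\sum_jp_j$ and $\Sigma=\{t\in\mathbb R_+^K:\sum_jt_j=\pi\}$. Define
$$(T_j(\xi))_j=P_\Sigma(a),\qquad a=\mathbf p+\frac\pi\tau(\mathbf p-\xi),\qquad M=\mu(I-T).$$
Then $T(p)=p$. The mapping $-T$ is monotone because $P_\Sigma$ is, so $M$ is $\mu$-strongly monotone. Also, $\|T(u)\|\le\pi\le r\sqrt K$.

To verify (3.6), recall that $P_\Sigma(a)_j=(a_j-\theta)_+$ for a number $\theta$ independent of $j$. In particular, $a_{j-1}-\theta\le\pi$. Under the condition in (3.6), we have $a_{j-1}-a_j\ge\pi$. Hence $a_j\le\theta$.

*Type (L).* Define
$$T_1=p_1,\qquad T_j(\xi)=\frac{p_j}{p_{j-1}-\tau}(\xi_{j-1}-\tau)_+\quad(j\ge2),\qquad M=\tfrac18(I-T).$$
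Then $T(p)=p$, (3.6) holds, and $T$ is $(1-\frac1{2K})$-Lipschitz. So $M$ is $\frac14$-Lipschitz. It is strongly monotone with modulus $1/(16K)\ge\mu$, by (3.4).

**Step 3: The operator.** For $z\in U$, let $\Psi(z)=\frac12\|z\|^2$ if $\|z\|\le r$, and $\Psi(z)=r\|z\|-\frac12r^2$ otherwise. Put
$$h(u)=\kappa\big(\Psi(u-2p)-\tfrac12r^2\big).$$
The function $h$ is convex and $\kappa r$-Lipschitz, and $\nabla h$ is $\kappa$-Lipschitz. Moreover, $h(p)=0$ and $\nabla h(p)=-\kappa p$. Thus, on $C$,
$$|h(u)|\le\tfrac18,\qquad h(u)\ge\kappa\langle p,p-u\rangle.\tag{3.7}$$
If $|\xi_j|\le\tau$ for $N<j\le K$, then (3.5) gives $\|u-2p\|\ge\sqrt3\,r-\tau\sqrt K\ge3r/2$. In that case,
$$h(u)\ge\kappa r^2/2=150\delta.\tag{3.8}$$

With $\varphi=(\xi_{K+1}-\tau)_+\in[0,\frac14]$, define
$$G(v,u,w)=\Big(\beta\big(v-h(u)-2\varphi\big),\ \ M(u)+\beta\varphi\nabla h(u),\ \ \beta\varphi\,e_{K+1}\Big).\tag{3.9}$$
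This mapping is continuous and $Gq=0$, which proves (i).

Let $\Delta$ denote the difference of values at two points of $C$. Convexity of $h$ and $\varphi\ge0$ give $\langle\Delta(\varphi\nabla h),\Delta u\rangle\ge\Delta\varphi\,\Delta h$. Also, $\Delta\varphi\,\Delta\xi_{K+1}\ge(\Delta\varphi)^2$. Therefore
$$\begin{aligned}\langle\Delta G,\Delta x\rangle&\ge\langle\Delta M,\Delta u\rangle+\beta\big[(\Delta v-\Delta\varphi)^2-\Delta h\,(\Delta v-\Delta\varphi)\big]\\&\ge\langle\Delta M,\Delta u\rangle-\tfrac\beta4(\Delta h)^2\\&\ge\tfrac34\langle\Delta M,\Delta u\rangle,\end{aligned}\tag{3.10}$$
because $\beta(\Delta h)^2\le\mu\|\Delta u\|^2$. Hence $G$ is monotone.

For type (B), the three components of $G$ have norms at most $\frac18$, $\frac35$, and $\frac1{32}$, by (3.4). For type (L), their Lipschitz constants on $C$ are at most $\frac12$, $\frac35$, and $\frac18$. So $G$ has the required type.

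**Step 4: The last directions stay hidden.** Choose the $e_j$ independently and uniformly on their spheres. We may assume that the algorithm makes exactly $N$ evaluations.

Run it first with modified answers: at the $k$th evaluation, replace $\varphi$ and all $T_j$ with $j>k$ by zero in (3.9). Let $x_1,\dots,x_N$ be the queries of this run, and let $x_{N+1}$ be its output.

Fix $j$, and condition on the seed and on all $e_i$ with $i\ne j$. Note that
$$\|u-2p\|^2=\|u\|^2-4\sum_ip_i\xi_i+4r^2.$$
Hence, for $k<j$, the $k$th modified answer depends on $e_j$ only through the number $\langle x_k,e_j\rangle$.

Apply the Gram–Schmidt process to the $E_j$-components of the $x_k$ with $k\le\min\{j,N+1\}$. When a component gives no new direction, add one by a fixed rule. This produces orthonormal vectors $a_k$, each determined by the numbers $\langle a_l,e_j\rangle$ with $l<k$. Given these numbers, the rest of $e_j$ is uniform on a sphere of radius at most $1$ in the orthogonal complement of $a_1,\dots,a_{k-1}$. This follows by induction from rotational invariance. Thus $\mathbb E\langle a_k,e_j\rangle^2\le1/(d-N)$. Since $\|x_k\|\le1$,
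$$\mathbb E\max_{k\le\min\{j,N+1\}}\langle x_k,e_j\rangle^2\le\frac{N+1}{d-N}.$$

Take $d\ge N+(K+1)(N+1)/(\tau^2\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $|\langle x_k,e_j\rangle|\le\tau$ whenever $k\le j$. On this event, (3.6) shows that every modified answer is the true answer, so the two runs coincide. Consequently, the true output satisfies
$$\mathbb P\big(|\xi_j|\le\tau\ \text{ for all } N<j\le K+1\big)\ge1-\delta.\tag{3.11}$$
By Fubini's theorem, (3.11) also holds for some fixed choice of the $e_j$.

**Step 5: The gap.** Let $z=(v,u,w)\in C$. By (3.7), the point
$$y=\big(h(u)+\tfrac18,\ u,\ (\tfrac18+\tau)e_{K+1}\big)$$
belongs to $C$. The first and last components of $Gy$ are $-\beta/8$ and $(\beta/8)e_{K+1}$, and the middle component of $z-y$ is zero. Hence
$$\operatorname{gap}_F(z)\ge\langle Gy,z-y\rangle=\frac\beta8\big(\Lambda(z)-\tau\big),\qquad\Lambda(z):=h(u)-v+\xi_{K+1}.\tag{3.12}$$
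Thus $\Lambda\le64\delta+\tau$ on $EP_\varepsilon(F,C)$. The function $\Lambda$ is $2$-Lipschitz.

Now let the output $x=(v,u,w)$ belong to the event in (3.11), and suppose that it lies within $\delta$ of $EP_\varepsilon(F,C)$. Then
$$h(u)-v\le66\delta+2\tau\le67\delta.$$
By (3.8), $\langle e_0,x\rangle=v\ge83\delta$. Moreover, $q-f(q)=\sigma q+e_0/4$. From (3.7), (3.8), and $\kappa\ge8\sigma$, we obtain
$$\langle q-f(q),x-q\rangle=\frac v4-\sigma\langle p,p-u\rangle\ge\frac{h(u)-67\delta}{4}-\frac{h(u)}8\ge2\delta.$$
This proves (ii). $\square$

### 3.3. Some consequences

**Corollary 3.1** (Product law). *Let $m=2$ and $\|A_i\|\le1$ in (2.2), and let $0<\varepsilon\le\delta\le\delta_0$, where $\delta_0$ is an absolute constant. The complexity of finding an $(\varepsilon,\delta)$-solution is*
$$\Theta\big((\varepsilon\delta)^{-2}\big)\ \text{ for type (B)},\qquad\Theta\big((\varepsilon\delta)^{-1}\big)\ \text{ for type (L)}.$$
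*These orders are unchanged if the solution must also be $\delta$-selected.*

*Proof.* Theorem 3.1 gives the upper bounds. For the lower bounds, apply Theorem 3.3 with $\nu=1$. Take $X=C_1=C$, $A_1=I$, $F_1=F$, $A_2=\langle e_0,\cdot\rangle$, $C_2=\{0\}$, and $F_2=0$. Then $q\in\Omega$, and every $(\varepsilon,\delta)$-solution violates both alternatives in (ii). $\square$

**Corollary 3.2.** *Let $m=1$, $X=C$, $A_1=I$, and $0<\varepsilon\le\delta\le\delta_0$. Uniformly in $\nu\in[0,1]$, the complexity of finding a $\delta$-selected $(\varepsilon,\delta)$-solution is*
$$\Theta\Big(\frac1{\varepsilon^2\delta(1-\nu+\delta)}\Big)\ \text{ for type (B)},\qquad\Theta\Big(\frac1{\varepsilon(1-\nu+\delta)}\Big)\ \text{ for type (L)}.$$

*Proof.* Use Theorem 3.1 if $\sigma\le\delta$, and Theorem 3.2 otherwise. The lower bounds are those of Theorem 3.3. $\square$

For type (B), fixed $\nu<1$, and $\delta=\varepsilon$, an equilibrium thus costs $\varepsilon^{-2}$, a selected equilibrium costs $\varepsilon^{-3}$, and a split equilibrium costs $\varepsilon^{-4}$.

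**Corollary 3.3.** *In the setting of Section 2, let $\nu<1$. Let $\bar x_k$ be the output of Algorithm 3.1 with tolerances $\varepsilon_k\le\delta_k\to0$. Then $\bar x_k$ converges strongly to the solution $x^*$ of (1.3).*

*Proof.* The set $\Omega$ is closed and convex, and $x^*$ is the unique fixed point of $P_\Omega f$. By weak lower semicontinuity of the gaps and Minty's lemma, every weak cluster point of the bounded sequence $(\bar x_k)$ lies in $\Omega$. Hence $\liminf_k\langle x^*-f(x^*),\bar x_k-x^*\rangle\ge0$. Now take $q=x^*$ in (3.1). $\square$

We next ask for one point at which two gaps are small. Here we also consider the inverse strongly monotone operators that occur in [4]:

- (I) $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y\in C$.

**Theorem 3.4.** *Consider two monotone variational inequalities with a common solution, on a closed convex set $C$ of diameter at most $1$. As $\varepsilon\to0$, the complexity of finding $x\in C$ at which both gaps are at most $\varepsilon$ is*
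$$\Theta(\varepsilon^{-4})\ \text{ for type (B)},\qquad\Theta(\varepsilon^{-2})\ \text{ for type (L)},\qquad\Theta(\varepsilon^{-3/2})\ \text{ for type (I)}.$$

*Proof.* **Step 1: Upper bounds.** Take $\delta=\varepsilon$ for types (B) and (L). Take $\delta=\sqrt\varepsilon$ for type (I), which is a special case of (L). Given $a\in C$, run Procedure 3.1 for both problems, and let $b$ be the projection of $a$ onto $Z_1(a)\cap Z_2(a)$. If $\|a-b\|>\delta/2$, replace $a$ by $b$ and repeat.

Each replacement lowers the squared distance to a common solution by more than $\delta^2/4$. So the process stops after $O(\delta^{-2})$ rounds and $O(1/(s\varepsilon\delta))$ evaluations. This is the stated order in each case.

In the last round, Lemma 3.1 gives $\ell\le\varepsilon$ on $C$ for both problems. Also, $\ell(b)\ge0$ and $\|b-z_k\|\le3\delta/2$. For $y\in C$, write
$$\langle Gy,b-y\rangle=\langle Gz_k,b-y\rangle+\big[\langle Gy-Gz_k,b-z_k\rangle-\langle Gy-Gz_k,y-z_k\rangle\big].$$
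The mean over $k$ of the first term is $\ell(y)-\ell(b)\le\varepsilon$. The bracket is at most $3\delta=3\varepsilon$ for types (B) and (L). For type (I), it is at most $\frac14\|b-z_k\|^2\le\varepsilon$. So both gaps at $b$ are at most $4\varepsilon$, and it remains to replace $\varepsilon$ by $\varepsilon/4$.

**Step 2: Lower bounds for (B) and (L).** Apply Theorem 3.3 with $\nu=1$ and $\delta=4\varepsilon$, and let $G_1=G$. Fix a known unit vector $e\in E_{K+1}$ and put
$$G_2(v,u,w)=(\langle e,w\rangle,\ 0,\ -ve).$$
This skew linear mapping has both types, and $G_2q=0$. Testing with $y=(0,0,\pm e/4)$ shows that its gap is at least $|v|/4$. Hence a point with both gaps at most $\varepsilon$ has $|v|\le\delta$, and it violates both alternatives in Theorem 3.3(ii).

**Step 3: Lower bound for (I).** Use the type (L) construction with $\nu=1$ and $\delta=2\sqrt\varepsilon$. Then $r=1/4$ and $\beta=\delta/32$, and (3.3) permits $N$ of order $\varepsilon^{-3/2}$. With $\omega=14\beta^2\le\beta$, put
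$$G_1x=Gx+\omega(v,0,\varphi e_{K+1}),\qquad G_2x=(v,0,0).$$
Both mappings vanish at $q$, and $G_2$ has type (I).

Since $M=\frac18(I-T)$ with $T$ nonexpansive, $\langle\Delta M,\Delta u\rangle\ge4\|\Delta M\|^2$. Together with strong monotonicity and (3.10), this gives
$$\langle\Delta G_1,\Delta x\rangle\ge2\|\Delta M\|^2+\tfrac\mu4\|\Delta u\|^2+\omega\big((\Delta v)^2+(\Delta\varphi)^2\big).\tag{3.13}$$
The squared norms of the three components of $\Delta G_1$ are at most
$$9\beta^2\big((\Delta v)^2+(\Delta\varphi)^2\big)+9\beta\mu\|\Delta u\|^2,$$
$$2\|\Delta M\|^2+4\beta\mu\|\Delta u\|^2+\beta^2(\Delta\varphi)^2,\qquad\text{and}\qquad4\beta^2(\Delta\varphi)^2.$$
Since $13\beta\le1/4$, their sum is at most the right side of (3.13). So $G_1$ has type (I).

The added term involves $e_{K+1}$ only when $\varphi\neq0$, so (3.11) holds with the same proof. Suppose that the output $x$ belongs to that event and has both gaps at most $\varepsilon$. Testing $G_2$ at $(v/2,0,0)$ gives $v^2/4\le\varepsilon$, that is, $|v|\le\delta$. Replacing $G$ by $G_1$ changes the inner product in (3.12) by at most $\omega$. Hence
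$$h(u)\le\frac{8(\varepsilon+\omega)}\beta+v+2\tau\le64\delta+112\beta+2\delta\le70\delta,$$
which contradicts (3.8). $\square$

### 3.4. An application

The *equilibrium selection problem* of [9, 10] is to minimize a convex function $\phi$ over the solution set of a monotone variational inequality on $C$. Let $\phi^*$ be its optimal value.

**Theorem 3.5.** *Let $0<\varepsilon\le\delta\le10^{-5}$. Suppose that an algorithm with $N\ge1$ evaluations returns $x\in C$ such that*
$$\mathbb E\operatorname{gap}_F(x)\le\varepsilon,\qquad\mathbb E\phi(x)-\phi^*\le\delta.$$
*Suppose that it does so in every finite dimension, for every compact convex $C$ of diameter at most $1$, every known linear $\phi$ of norm $1$, and every continuous monotone $G$ of a given type. Then*
$$\varepsilon\delta>\sqrt{c/N}\ \text{ for type (B)},\qquad\varepsilon\delta>c/N\ \text{ for type (L)}.$$

*Proof.* Otherwise (3.3) holds with $\nu=1$. Use the family of Theorem 3.3 with $\phi(x)=v$, so that $\phi^*\le\phi(q)=0$. Take expectations over the $e_j$ as well. By (3.12),
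$$\mathbb E[h(u)+\xi_{K+1}]\le64\delta+\tau+\delta\le66\delta.$$
The quantity $h(u)+\xi_{K+1}$ is always at least $-3/8$. By (3.8), it is at least $150\delta-\tau$ on the event in (3.11). So its expectation is at least $148\delta$, a contradiction. $\square$

Thus the simultaneous rates $N^{-1/4}$ of [9] and $N^{-1/2}$ of [10] cannot be improved by dimension-free methods in this model.

## 4. Example

For one problem, convex-concave saddle problems and monotone variational inequalities have the same order of complexity for both types [6, 7, 8]. A separation by a constant factor for unconstrained quadratic problems is given in [21]. For split problems, the exponents differ.

**Example 4.1.** Let $m=2$ and $\|A_i\|\le1$. Let $C_i=C_i'\times C_i''$, and let $\Phi_i$ be a continuously differentiable convex-concave function on $C_i$. Suppose that $G_i=(\nabla_1\Phi_i,-\nabla_2\Phi_i)$ and $F_i(x,y)=\langle G_ix,y-x\rangle$. For $z=(z',z'')$ and $y=(y',y'')$ in $C_i$, put
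$$R_i(z,y)=\Phi_i(z',y'')-\Phi_i(y',z'').$$
This function is convex in $z$ and concave in $y$, and
$$F_i(y,z)\le R_i(z,y)\le-F_i(z,y).$$
Consider the convex-concave function
$$\mathcal S(x,z;y,\lambda)=\sum_{i=1}^2\big[R_i(z_i,y_i)+\langle\lambda_i,A_ix-z_i\rangle\big],$$
where $x\in X$, $z_i,y_i\in C_i$, and $\|\lambda_i\|\le1$. Its gradient costs two evaluations of each $G_i$. The gradient is bounded for type (B), and Lipschitz for type (L), with absolute constants.

The averaged extragradient method [7] therefore finds a point $(\bar x,\bar z;\bar y,\bar\lambda)$ with duality gap at most $\varepsilon$ in $O(\varepsilon^{-2})$, respectively $O(\varepsilon^{-1})$, evaluations. For $q\in\Omega$,
$$\begin{aligned}\sum_i\big[\operatorname{gap}_{F_i}(\bar z_i)+\|A_i\bar x-\bar z_i\|\big]&\le\sup_{y,\lambda}\mathcal S(\bar x,\bar z;y,\lambda)\\&\le\varepsilon+\mathcal S\big(q,(A_iq)_i;\bar y,\bar\lambda\big)\le\varepsilon.\end{aligned}$$
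Hence $\bar x$ is an $(\varepsilon,\varepsilon)$-solution.

**Remark 4.1.** With the same oracle and accuracy criterion, general monotone operators require of order $\varepsilon^{-4}$, respectively $\varepsilon^{-2}$, evaluations, by Corollary 3.1.

## 5. Conclusion

For monotone split equilibrium problems on bounded sets, reaching gap $\varepsilon$ with small coupling error $\delta\ge\varepsilon$ is as hard as solving one problem to gap $\varepsilon\delta$. No inertia, step size rule, or randomization improves this dimension-free order, and viscosity selection can be added without changing it. The loss is absent for saddle problems. For a common solution of two inverse strongly monotone variational inequalities, the optimal exponent is $3/2$.

The lower bounds count evaluations of $G$, or of $F(x,\cdot)$. They cover schemes such as (1.2) once the resolvents are computed from these evaluations, but they do not apply when exact resolvents are available at unit cost. We have not determined the optimal dependence on $m$, on large $\|A_i\|$, or on a fixed dimension, nor the complexity for $\delta<\varepsilon$.
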